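\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Weak Recovery Threshold for Many Overlapping\\
Communities with Arbitrary Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the communities of the stochastic blockmodel with overlaps can be
recovered better than by chance, when each of $n$ nodes joins each of $K$ communities
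independently and $\log n\ll K\ll\sqrt n$. The connectivity matrix is unknown and,
apart from its normalization, arbitrary. Suppose that the proportions $p_k$ of nodes
in the communities satisfy $p_k(1-p_k)>1/6$, uniformly. Then weak recovery is possible
if and only if a positive fraction of the $K$ signal eigenvalues exceed the
Kesten--Stigum bound by a fixed margin, and in that case a spectral algorithm achieves
it in polynomial time, without pure nodes. There is thus no gap between what is
statistically and computationally feasible, contrary to what is expected for many
disjoint communities. We also prove that the constant $1/6$ cannot be lowered.
\end{abstract}

\section{Introduction}

How strong must the communities of a network be before they can be found? For the
stochastic blockmodel (SBM) with two symmetric communities, the answer is the
Kesten--Stigum bound: the squared signal eigenvalue must exceed the average degree.
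Efficient algorithms succeed above this bound and no method succeeds below it
\cite{MNS15,Mas14,MNS18}. With many disjoint communities this picture breaks down.
Exhaustive search succeeds well below the bound \cite{AS18,BMNN16}, in a phase that is
conjectured to be computationally hard \cite{DKMZ11}.

In most networks a node belongs to several communities. Kaufmann, Bonald and Lelarge
\cite{KBL} model this by the stochastic blockmodel with overlaps (SBMO), whose expected
adjacency matrix is proportional to $ZBZ^T$, with $Z$ a binary membership matrix and
$B$ a connectivity matrix. They estimate $Z$ by a spectral embedding followed by an
\emph{additive clustering} phase. Their consistency theorem concerns a fixed number of
communities, each with a positive fraction of pure nodes (nodes in no other community),
and requires the exact solution of a hard optimization problem. They ask whether pure
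nodes can be dispensed with, where the thresholds of the model lie, and what can be
guaranteed for an efficient method.

We answer these questions when the communities are numerous and overlap heavily. Each
node joins community $k$ independently with probability $p_k$, and
$\log n\ll K\ll\sqrt n$. Let $\theta_1,\dots,\theta_K$ be the signal eigenvalues
divided by the square root of the average degree. Our main result,
Theorem~\ref{thm:main}, says that if the $p_k$ stay in a compact subset of
$\{p:p(1-p)>1/6\}\approx(0.211,0.789)$, then
\[
\text{weak recovery is possible}\iff
\liminf_{n\to\infty}\frac1K\sum_{j=1}^K(\theta_j^2-1)_+>0
\iff\text{it is possible in polynomial time.}
\]
The communities need not play symmetric roles, and $B$ may be singular or indefinite.
The first equivalence fails as soon as $p(1-p)<1/6$.

Each direction has its own obstacle. Above the threshold, the leading eigenvectors only
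provide a subspace, a typical vector of which has correlation $O(K^{-1/2})$ with each
community. Moreover, only part of the spectrum may be visible, so that $K$ communities
have to be extracted from fewer than $K$ informative dimensions. Below the threshold,
the expected degrees are unequal and the edges of one node carry an amount of
information of order $K$. We show that adding a node to the graph can nevertheless be
analyzed one membership at a time, which reduces the problem to a scalar inequality.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:related} reviews earlier
work. Section~\ref{sec:spectral} studies the spectral embedding.
Section~\ref{sec:algo} gives the algorithm and the main theorem, and
Section~\ref{sec:below} treats the subcritical case. The supporting proofs are in the
appendices.

\paragraph{Notation}
We write $|v|$ for the Euclidean norm, and $\|M\|$, $\|M\|_F$ for the spectral and
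Frobenius norms. The $i$-th row of $M$, viewed as a column vector, is $M_i$. The
all-ones vector is $\one$, and $\Pi$ is the orthogonal projector onto $\one^\perp$.
A tensor $T$ is identified with a multilinear form, so that $T(v,v,\cdot)$ is its
contraction with $v$ in the first two indices. The letters $c,C$ denote positive
constants that do not depend on $n$ and may change from line to line. An event holds
w.h.p.\ if its probability tends to $1$.

\section{The stochastic blockmodel with many overlaps}\label{sec:model}

\subsection{The model}

Let $p=(p_1,\dots,p_K)^T$. The membership matrix $Z\in\{0,1\}^{n\times K}$ has
independent entries $Z_{ik}\sim\mathrm{Bernoulli}(p_k)$. Given a symmetric matrix
$B\in\R_+^{K\times K}$ and a degree parameter $\alpha_n$, let
\[
A=\frac{\alpha_n}{n}ZBZ^T .
\]
We observe a graph without loops whose adjacency matrix $\hat A$ has, given $Z$,
independent entries $\hat A_{ij}\sim\mathrm{Bernoulli}(A_{ij})$ for $i<j$.

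\subsection{Performance metric}

For an estimate $\hat Z\in\{0,1\}^{n\times K}$, let
\[
\Corr(\hat Z,Z)=\max_{\pi\in\mathfrak S_K}\ \frac1K\sum_{k=1}^K
\Big|\frac1n\sum_{i=1}^n\hat Z_{i,\pi(k)}(Z_{ik}-p_k)\Big|,
\]
where $\mathfrak S_K$ is the set of permutations of the labels. \emph{Weak recovery} is
possible if some estimator satisfies $\liminf_n\E\,\Corr(\hat Z,Z)>0$. This asks for a
positive fraction of the communities to be found individually, each with a correlation
that does not vanish as $K$ grows.

\subsection{Scaling}

The parameters $K$, $p$ and $B$ depend on $n$. Throughout the paper we assume that, for
some constant $C_0$,
\begin{itemize}
\item[(A1)] $K/\log n\to\infty$, $K^2/n\to0$ and $\alpha_n=K$;
\item[(A2)] $1/C_0\le p_k\le1-1/C_0$ for all $k$;
\item[(A3)] the row sums of $B$ are at most $C_0$, and their average is at least
$1/C_0$.
\end{itemize}
The edge density and the average degree are then
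\[
q=\frac Kn\,p^TBp,\qquad d=nq\asymp K^2 ,
\]
and $A_{ij}\le Cq\to0$ for every $Z$. So (A1) amounts to $\log^2n\ll d\ll n$. The
results below show that $\alpha_n\asymp K$ is the scale of the transition; other scales
can be compared with it by deleting edges at random. Since $K\gg\log n$, w.h.p.\ no
node is pure and no two nodes have the same memberships. Neither the guarantee of
\cite{KBL} nor the reduction to an SBM with $2^K$ blocks is then of any help.

\section{Related work}\label{sec:related}

\paragraph{Models}
Independent binary memberships are the prior used by Latouche et al.\ \cite{LBA11}.
With a diagonal $B$, the SBMO is the sparse form of the affiliation model of Yang and
Leskovec \cite{YL12}. For fixed $K$, Abbe and Sandon \cite{AS15} obtain the exact
recovery threshold by treating each membership vector as a block.

\paragraph{Thresholds}
In the symmetric sparse SBM, the Kesten--Stigum bound is known to be exact for two
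communities \cite{MNS15,Mas14,MNS18}, for three \cite{MSS23,OAI26}, and for four at
large degree \cite{MSS23}. A growing number of disjoint communities is studied in
\cite{CMSW25}. When the degree diverges and $K$ is fixed, the mutual information can be
compared with that of a Gaussian spiked matrix \cite{DAM17,LM19,RMV19}. The condition
$p(1-p)=1/6$ was identified in that setting, for two unequal communities
\cite{CLM16,LM19}. For Gaussian spiked matrices with $B=I$, Pourkamali et al.\
\cite{PBM24} predicted that sublinear rank behaves like rank one, and Barbier et al.\
\cite{BKR24} proved this for the mutual information at slowly growing rank. We know of
no earlier exact weak recovery threshold for a blockmodel with a growing number of
communities and a general connectivity matrix. Our converse uses the cavity method and
the idea of revealing a few labels to remove correlations \cite{Mon08,CKPZ18}, in a
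form that tolerates labels of dimension $o(\sqrt n)$.

\paragraph{Algorithms}
Anandkumar et al.\ \cite{AGHK14} learn Dirichlet mixed memberships from counts of stars
whose leaves lie in disjoint sets of nodes, a device that we reuse. Hopkins and Steurer
\cite{HS17} reach the analogue of the Kesten--Stigum bound in the symmetric Dirichlet
model by tensor methods; this is the closest algorithmic result, and it has no matching
statistical converse. Kueng and Tropp \cite{KT19} recover $O(\sqrt n)$ binary
components of a noiseless matrix. Our clustering phase is a form of independent
component analysis, for which the role of the sample size $K^2$ is explained in
\cite{AY23}. It borrows Gaussian contraction from \cite{MSS16} and the clipping of
unfoldings from \cite{SS17}. Our components need not be nearly orthogonal, or even
linearly independent.

\section{Spectral analysis of the adjacency matrix}\label{sec:spectral}

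The embedding is computed on a fixed set $V_1$ of $n_1=(1-o(1))n$ nodes. In this
section, and in the proofs that rely on it, the matrices $Z$, $X$, $A$ and $\hat A$ are
restricted to $V_1$.

\subsection{Expected adjacency matrix}

Let $\sigma_k^2=p_k(1-p_k)$ and $\Lambda=\mathrm{Diag}(\sigma_k)$. The standardized
memberships $X_{ik}=(Z_{ik}-p_k)/\sigma_k$ are independent, bounded, centered and of
variance $1$. We write $x_k$ for the $k$-th column of $X$, and $\bar X=\Pi X/\sqrt n$.

\begin{definition}
The \emph{signal matrix} is $\Theta=K\Lambda B\Lambda/\sqrt d$. With
$\theta_1,\dots,\theta_K$ its eigenvalues, the \emph{excess signal} is
\[
\Xi_n=\frac1K\sum_{j=1}^K(\theta_j^2-1)_+ .
\]
\end{definition}

The entries of $\Theta$ are nonnegative and its row sums are at most $C$, so
$\|\Theta\|\le C$. Since $Z=\one p^T+X\Lambda$,
\begin{equation}\label{eq:signal}
\Pi A\Pi/\sqrt d=\bar X\Theta\bar X^T .
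\end{equation}
For example, suppose that all $p_k$ equal $p$, and that $B$ has eigenvalues $\mu_j$ and
average row sum $\bar b$. Then $\theta_j^2=(1-p)^2\mu_j^2/\bar b$.

\begin{lemma}\label{lem:typical}
\begin{enumerate}
\item Let $\varepsilon_n=C\sqrt{(\log n)/K}\to0$. Among at most $2n$ nodes, with
probability at least $1-n^{-10}$, $|A_{ij}-q|\le\varepsilon_nq$ for all $i\ne j$.
\item For every deterministic symmetric matrix $H$,
$\E\|X^THX-\tr(H)I\|_F^2\le CK^2\|H\|_F^2$. In particular,
$\E\|\bar X^T\bar X-I\|^2\to0$.
\end{enumerate}
\end{lemma}

\subsection{Observed adjacency matrix}

Near the threshold the eigenvectors of $\hat A$ are not close to those of $A$. The
following weaker property will be enough.

\begin{definition}
A matrix $\hat U\in\R^{n_1\times K}$ is \emph{$\gamma$-informative} if $\|\hat U\|\le1$
and $\|\hat U^T\bar X\Theta\|_F^2\ge\gamma K$.
\end{definition}

\begin{proposition}\label{prop:embedding}
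Let the columns of $\hat U$ be orthonormal eigenvectors of $\Pi\hat A\Pi$ for its $K$
eigenvalues of largest modulus. If $\Xi_n\ge\delta>0$, then w.h.p.\ $\hat U$ is
$\gamma$-informative, for some $\gamma=\gamma(C_0,\delta)>0$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:spectral}.

\section{The algorithm}\label{sec:algo}

\subsection{Description of the algorithm}

The algorithm projects the adjacency rows of a few held-out nodes onto the embedding.
Each projection is a noisy sum of vectors attached to the communities of the node.
These vectors are then located through the fourth cumulant of the projections. The
input consists of $\hat A$, $K$ and positive constants $L,c_1,C_1,C_2,R$.

\begin{enumerate}
\item \emph{Embedding.} Set aside $N=\lceil K\sqrt n\rceil$ groups of four nodes, and
let $V_1$ be the set of remaining nodes. Compute $\hat U$ as in
Proposition~\ref{prop:embedding}.

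\item \emph{Projection.} Set to zero the rows with $|\hat U_j|^2>LK/n$, multiply on the
left by $\Pi$, and call the result $U$. Assign the nodes of $V_1$ independently and
uniformly to four classes $V^1,\dots,V^4$. For $i\notin V_1$ and $a=1,\dots,4$, let
\[
y_i^a=\frac{4\sqrt n}{K}\sum_{j\in V^a}\hat A_{ij}U_j\in\R^K .
\]

\item \emph{Cumulant.} For a group $(i_1,i_2,i_3,i_4)$, let $s^a=y^a_{i_1}-y^a_{i_2}$,
$\tilde s^a=y^a_{i_3}-y^a_{i_4}$ and
\begin{align*}
\xi_1&=s^1\otimes s^2-\tilde s^1\otimes\tilde s^2,&
\xi_2&=s^3\otimes s^4-\tilde s^3\otimes\tilde s^4,\\
\xi_3&=s^1\otimes\tilde s^2,&
\xi_4&=s^3\otimes\tilde s^4+\tilde s^3\otimes s^4 .
\end{align*}
Let $\hat T_0$ be the average over the groups of the $K^2\times K^2$ matrix
$\frac12\xi_1\xi_2^T-\xi_3\xi_4^T$.

\item \emph{Denoising.} Take the best rank-$K$ approximation of $\hat T_0$ and view it
as a tensor of order four. Cap at $C_1^2$ the singular values of its $K\times K^3$
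unfolding along the first index, then do the same along the second index. Symmetrize in
these two indices, and call the result $\hat T$. For $g\in\R^{K^2}$, let $S(g)$ be the
symmetric $K\times K$ matrix obtained by contracting the last two indices of $\hat T$
with $g$.

\item \emph{Directions.} For $r=1,\dots,K'=\lfloor c_1K/(2C_1)\rfloor$, draw
$\lceil K^{C_2}\rceil$ standard Gaussian vectors $g$. For each of them, maximize
$v^TS(g)v$ over the unit vectors $v$ orthogonal to $v_1,\dots,v_{r-1}$. Among these
maximizers, let $v_r$ be one with the largest value of $|\hat T(v,v,\cdot)|$.

\item \emph{Memberships.} Let $z_r=\sqrt n\,Uv_r$, and let $\bar z_r$ be $z_r$ with its
entries clipped to $[-R,R]$. For $i\in V_1$ and $r\le K'$, set $\hat Z_{ir}=1$
independently with probability $\frac12(1+\bar z_r(i)/R)$. All other entries of
$\hat Z$ are $0$.
\end{enumerate}

Every optimization above is an eigenvalue or singular value problem, so the running
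time is polynomial in $n$. Note that $K^2\ll N\ll n$.

\subsection{Optimality of the algorithm}

\begin{theorem}\label{thm:main}
Assume that $p_k(1-p_k)\ge1/6+\delta$ for all $k$ and some fixed $\delta>0$. Then weak
recovery is possible if and only if $\liminf_n\Xi_n>0$. When it is possible, the
algorithm above achieves it in polynomial time, without knowledge of $B$ or $p$.
\end{theorem}

Necessity is Theorem~\ref{thm:converse} below, applied along a subsequence. Sufficiency
is the next theorem, which also covers small communities. The fourth cumulant of
$X_{ik}$ is $\kappa_k=\sigma_k^{-2}-6$, and we need these numbers to have a common sign:
\begin{equation}\label{eq:sign}
\text{either }\ \sigma_k^2\ge\tfrac16+\delta\ \text{ for all }k,\qquad
\text{or }\ \sigma_k^2\le\tfrac16-\delta\ \text{ for all }k .
\end{equation}

\begin{theorem}\label{thm:algo}
Assume \eqref{eq:sign} and $\Xi_n\ge\delta$. There are values of $L,c_1,C_1,C_2,R$ and
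a constant $c>0$, depending only on $C_0$ and $\delta$, such that w.h.p.\
$\Corr(\hat Z,Z)\ge c$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:algo}}

By Proposition~\ref{prop:embedding}, it suffices to prove the following statement, which
will be used again in Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:clustering}
Assume \eqref{eq:sign} and let $\gamma>0$. The constants of the algorithm and $c>0$ can
be chosen, depending only on $C_0,\delta,\gamma$, so that the following holds. If steps
2--6 are run with any matrix $\hat U$ computed from the graph on $V_1$ and independent
randomness, then
\[
\bP\big(\hat U\text{ is $\gamma$-informative and }\Corr(\hat Z,Z)<c\big)\to0 .
\]
\end{proposition}

We condition on $\hat U$ and on the memberships and edges inside $V_1$. We may assume
that $\hat U$ is $\gamma$-informative, that $\|\bar X\|\le2$
(Lemma~\ref{lem:typical}), and that $\max_k|\ip{\one}{x_k}|=o(n)$ (Hoeffding's
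inequality).

Since $\|\hat U\|_F^2\le K$, step 2 removes at most $n/L$ rows. The entries of $\bar X$
are $O(n^{-1/2})$, so this changes $\hat U^T\bar X\Theta$ by at most $C\sqrt{K/L}$ in
Frobenius norm. For a large enough constant $L$ we therefore have
\begin{equation}\label{eq:U}
\|U\|\le1,\quad U^T\one=0,\quad\max_j|U_j|\le C\sqrt{K/n},\quad
\|U^T\bar X\Theta\|_F^2\ge\gamma K/2 .
\end{equation}
Let $M=U^T\bar X\Lambda B\Lambda$ and $a_k=|2\kappa_k|^{1/4}Me_k$, where $(e_k)$ is the
canonical basis of $\R^K$. By \eqref{eq:sign} and \eqref{eq:U}, we can fix
$c_1\le C_1$ such that
\begin{equation}\label{eq:frame}
\sum_ka_ka_k^T\preceq C_1I,\qquad\sum_k|a_k|^2\ge c_1K .
\end{equation}
Define
\[
T=\sum_k2\kappa_k(Me_k)^{\otimes4}=\pm\sum_ka_k^{\otimes4}.
\]
The two lemmas below are proved in Appendix~\ref{app:algo}.

\begin{lemma}[Estimation]\label{lem:estimation}
As $K^2\times K^2$ matrices, $\|\hat T_0-T\|\to0$ in probability.
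\end{lemma}\begin{lemma}[Extraction]\label{lem:extraction}
Assume \eqref{eq:frame} and $\|\hat T_0-T\|=o(1)$. If $C_2$ is large enough, then
w.h.p.\ $\max_k|\ip{a_k}{v_r}|\ge c$ for all but $o(K)$ values of $r\le K'$.
\end{lemma}

Now $\ip{a_k}{v_r}=|2\kappa_k|^{1/4}\sum_l(\Lambda B\Lambda)_{lk}\ip{z_r}{x_l}/n$, and
the column sums of $B$ are bounded. For each $r$ given by Lemma~\ref{lem:extraction}
there is thus a community $l(r)$ with $|\ip{z_r}{x_{l(r)}}|\ge cn$. The $v_r$ are
orthonormal, so $\sum_r\ip{z_r}{x_l}^2\le n|x_l|^2\le Cn^2$, and each community equals
$l(r)$ for at most $C$ values of $r$. We obtain $cK$ indices $r$ whose communities
$l(r)$ are distinct.

Since $|z_r|^2\le n$, clipping changes $\ip{z_r}{x_l}$ by at most $Cn/R$. We choose $R$
so that at most half of the lower bound $cn$ is lost. By Hoeffding's inequality,
w.h.p.\ and uniformly in $r$ and $l$,
\[
\frac1n\sum_{i\in V_1}\hat Z_{ir}X_{il}=\frac{\ip{\bar z_r}{x_l}}{2Rn}+o(1).
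\]
Any permutation that matches $l(r)$ with $r$ for the selected indices shows that
$\Corr(\hat Z,Z)\ge c$. \qed

\section{The subcritical case}\label{sec:below}

\subsection{Impossibility and its limits}

\begin{theorem}\label{thm:converse}
If $p_k(1-p_k)\ge1/6$ for all $k$ and $\Xi_n\to0$, then $\E\,\Corr(\hat Z,Z)\to0$ for
every estimator, even one that knows $B$ and $p$.
\end{theorem}

This includes the critical case, in which the $|\theta_j|$ equal $1$. The assumption on
the $p_k$ cannot be weakened, as we show in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
Let all $p_k$ equal a fixed $p\in(0,1)$ with $p(1-p)<1/6$. There is $b>0$ such that for
$B=bI$ all $\theta_j^2$ equal $(1-p)^2b<1$, and yet weak recovery is possible.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:converse}}

For a standardized Bernoulli$(p)$ variable $x$ and an independent standard Gaussian
$w$, let
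\[
\psi_p(s)=\E\big(\E[x\mid\sqrt s\,x+w]\big)^2\in[0,1].
\]
This function is continuous in $(p,s)$ and nondecreasing in $s$. We use two lemmas,
proved in Appendix~\ref{app:converse}.

\begin{lemma}\label{lem:scalar}
If $p(1-p)\ge1/6$, then $\psi_p(s)<s$ for all $s>0$. If $p(1-p)<1/6$, then
$\psi_p(s)>s$ for all small $s>0$.
\end{lemma}

\begin{lemma}\label{lem:block}
Fix $\ell\ge2$ and a sequence $\eta_n\to0$. Let $x\in\R^\ell$ have independent
standardized Bernoulli$(p_k)$ coordinates. Let $n'\le2n$, let
$\beta,\mu_1,\dots,\mu_{n'}\in[-C,C]^\ell$, and let $|\pi^0_j-q|\le\eta_nq$ for
$j\le n'$. Given $x$, let $E=(E_j)_{j\le n'}$ be independent Bernoulli variables with
means $\pi_j^0+\sqrt{q/n}\,\ip{\beta+\mu_j}{x}$. Then
\[
\frac1\ell\sum_{k=1}^\ell\E\big(\E[x_k\mid E]\big)^2\le
\frac1\ell\sum_{k=1}^\ell\psi_{p_k}\Big(\frac1n\sum_j\mu_{jk}^2\Big)
+C'\,\frac{\log\ell}{\ell}+o(1),
\]
where $C'$ does not depend on $\ell$, and the $o(1)$ term is uniform in the other
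parameters.
\end{lemma}

The point of Lemma~\ref{lem:block} is that $\beta$, which will carry the information
contained in the degree of a node, does not appear in the argument of $\psi$.

Consider the model on $u+t$ nodes, still with edge probabilities
$\frac KnZ_i^TBZ_j$. Let $\cO_{u,t}$ consist of the graph and of the memberships of the
last $t$ nodes, which we call revealed. Define
\[
f(u,t)=\frac1K\,\E\big|\E[X_1\mid\cO_{u,t}]\big|^2\in[0,1].
\]
Adding a node adds observations, so $f$ is nondecreasing in $u$ and in $t$. Fix
$\epsilon\in(0,1/4)$ and let $t_0=\lceil\epsilon n\rceil$. By telescoping, there is
$t\in[t_0,2t_0)$ such that
\begin{equation}\label{eq:pin}
f(n-1,t+1)-f(n-1,t)\le\frac1{\epsilon n}.
\end{equation}
Let $\cO=\cO_{n-1,t}$ and $m_j=\E[X_j\mid\cO]$; for a revealed node, $m_j=X_j$. Add a
new node $0$, and let $E=(E_j)$ be the indicators of its edges to the other $n-1+t$
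nodes. Then $(\cO,E)$ is a copy of $\cO_{n,t}$, and $(\cO,E,Z_0)$ is a copy of
$\cO_{n-1,t+1}$.

\paragraph{Step 1: the new edges are almost independent}
Let
\[
\pi_j=\E[A_{0j}\mid\cO,Z_0]=\frac Kn\,Z_0^TB(p+\Lambda m_j).
\]
Let $\tilde\bP$ be the law of $(\cO,Z_0,E)$ obtained by drawing the $E_j$
independently, with means $\pi_j$, given $(\cO,Z_0)$. We show that it is within $o(1)$
of the true law in total variation.

Under the true law, the conditional mean of $E_j$ given $(\cO,Z_0,E_{<j})$ is
\[
\pi_j'=\pi_j+\frac Kn\,Z_0^TB\Lambda(m_j'-m_j),\qquad
m_j'=\E[X_j\mid\cO,Z_0,E_{<j}].
\]
If $j$ is revealed, then $m_j'=m_j$. Otherwise, orthogonality of martingale increments
and \eqref{eq:pin} give
\[
\E|m_j'-m_j|^2=\E|m_j'|^2-\E|m_j|^2\le K\big(f(n-1,t+1)-f(n-1,t)\big)
\le\frac K{\epsilon n}.
\]
Since $|\Lambda BZ_0|^2\le CK$ and $q\asymp K^2/n$,
\begin{equation}\label{eq:kl}
\frac1q\sum_j\E(\pi_j'-\pi_j)^2\le
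\frac nq\cdot\frac{K^2}{n^2}\cdot CK\cdot\frac K{\epsilon n}
\le\frac{CK^2}{\epsilon n}\to0 .
\end{equation}
The event $\mathcal G=\{\max_j|\pi_j-q|\le2\varepsilon_nq\}$ depends only on
$(\cO,Z_0)$. It holds w.h.p., by Lemma~\ref{lem:typical}, the bound $A_{0j}\le Cq$ and
Markov's inequality. The relative entropy of Bernoulli$(\pi_j')$ with respect to
Bernoulli$(\pi_j)$ is at most $(\pi_j'-\pi_j)^2/(\pi_j(1-\pi_j))$. On $\mathcal G$,
the chain rule, \eqref{eq:kl} and Pinsker's inequality now give the claim.

The quantity $\E(\E[X_{0k}\mid\cO,E])^2$ is the supremum of $\E[2\phi X_{0k}-\phi^2]$
over functions $\phi(\cO,E)$ bounded by $C$. It therefore changes by $o(1)$, uniformly
in $k$, when we pass to $\tilde\bP$.

\paragraph{Step 2: one membership at a time}
Split the communities into blocks of size $\ell$, leaving fewer than $\ell$ aside. For
a block $J$, reveal the coordinates of $Z_0$ outside $J$. This can only increase the
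mean squares of the conditional means of the others. Writing $x=(X_0)_J$, we have
\[
\pi_j=\pi_j^0+\sqrt{q/n}\,\big\langle(\beta+\Theta m_j)_J,\,x\big\rangle,
\qquad\beta=K\Lambda Bp/\sqrt d,
\]
where $\pi_j^0$ depends only on $\cO$ and the revealed coordinates. The entries of
$\beta$ and $\Theta m_j$ are bounded by (A3). The second term is $O(\ell q/\sqrt d)$,
so w.h.p.\ $\pi_j^0=(1+o(1))q$ uniformly in $j$ and $J$. We apply
Lemma~\ref{lem:block} conditionally under $\tilde\bP$ and average over the blocks. As
$\ell$ is arbitrary,
\begin{equation}\label{eq:cavity}
f(n,t)\le\frac1K\sum_k\E\,\psi_{p_k}(S_k)+o(1),\qquad
S_k=\frac1n\sum_j(\Theta m_j)_k^2\in[0,C].
\end{equation}

\paragraph{Step 3: closing the inequality}
Let $Q=\frac1n\sum_j\E\,m_jm_j^T$. Since $\E\,m_jm_j^T\preceq I$, we have
$0\preceq Q\preceq2I$. Moreover,
$\tr Q\le K(f(n-1,t)+t/n)\le K(f(n,t)+3\epsilon)$ for large $n$. Hence
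\[
\frac1K\sum_k\E S_k=\frac{\tr(\Theta^2Q)}K
\le\frac{\tr Q+\tr\big((\Theta^2-I)_+Q\big)}K\le f(n,t)+3\epsilon+2\Xi_n .
\]
Together with \eqref{eq:cavity}, this yields
\[
\frac1K\sum_k\E\big[S_k-\psi_{p_k}(S_k)\big]\le3\epsilon+o(1).
\]
By Lemma~\ref{lem:scalar}, $S_k-\psi_{p_k}(S_k)\ge0$. By compactness, for each $\eta>0$
this difference is at least some $c(\eta)>0$ whenever $S_k\ge\eta$. Markov's inequality
and \eqref{eq:cavity} then give
\begin{equation}\label{eq:small}
f(n,t_0)\le f(n,t)\le\eta+3\epsilon/c(\eta)+o(1).
\end{equation}

\paragraph{Step 4: the permutation of the labels}
Return to the graph on $n$ nodes, and let $\hat Z$ be any estimator. Draw an independent
uniform set $\mathcal R$ of $t_0$ nodes. By Hoeffding's inequality for sampling without
replacement, w.h.p.\ the $K^2$ averages of $\hat Z_{il}(Z_{ik}-p_k)$ over
$i\in\mathcal R$ are all within $o(1)$ of the averages over all nodes. So the
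permutation $\hat\pi$ and the signs $\hat s_k$ that are optimal on $\mathcal R$ satisfy
\[
\E\,\Corr(\hat Z,Z)\le
\frac1{nK}\sum_{i,k}\E\big[\hat s_k\hat Z_{i,\hat\pi(k)}(Z_{ik}-p_k)\big]+o(1).
\]
The factors $\hat s_k\hat Z_{i,\hat\pi(k)}$ lie in $[-1,1]$ and are computed from the
graph and the memberships of $\mathcal R$. By the Cauchy--Schwarz inequality, the
right-hand side is at most $\epsilon+\sqrt{f(n-t_0,t_0)}+o(1)$. We conclude from
$f(n-t_0,t_0)\le f(n,t_0)$ and \eqref{eq:small}, letting $n\to\infty$, then
$\epsilon\to0$, then $\eta\to0$. \qed

\section{Conclusion}

A model with $K$ overlapping communities is an SBM with $2^K$ blocks, and might be
expected to inherit the hard phase of the SBM. For independent memberships with
$p_k(1-p_k)>1/6$ it does not. Whatever the connectivity matrix, if any method recovers
the communities weakly, then so does a spectral embedding followed by a polynomial-time
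additive clustering phase.

Several questions remain. We locate the threshold but not the best correlation above
it, and the exponent of our running time grows as the margin $\delta$ shrinks. The
algorithm does not cover $p_k(1-p_k)=1/6$, where the fourth cumulant vanishes. The
estimator of Theorem~\ref{thm:gap} samples from the posterior, and we do not know
whether it can be made efficient. Finally, our results do not apply to dependent
memberships, or to the bounded-degree example discussed in \cite{KBL}.

\appendix

\section{Proofs of the spectral results}\label{app:spectral}

\subsection{Proof of Lemma~\ref{lem:typical}}

For $i\ne j$, the variable $Z_i^TBZ_j$ has mean $p^TBp\asymp K$. It is a function of
$2K$ independent bits, each of which changes it by at most $C_0$. The first statement
follows from McDiarmid's inequality and a union bound.

For the second, $x_k^THx_l$ has mean $\tr(H)\one_{\{k=l\}}$ and variance at most
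$C\|H\|_F^2$. Taking $H=\Pi/n$ gives the last claim, since $K^2/n\to0$ and
$\tr H\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:embedding}}

\paragraph{Reduction to homogeneous noise}
With independent uniform variables $\omega_{ij}$, write
$\hat A_{ij}=\one_{\{\omega_{ij}\le A_{ij}\}}$ and let
$\hat A^0_{ij}=\one_{\{\omega_{ij}\le q\}}$. Then $\hat A^0$ is an Erd\H os--R\'enyi
graph independent of $Z$. Given $Z$ as in Lemma~\ref{lem:typical}, the variables
$(\hat A_{ij}-A_{ij})-(\hat A^0_{ij}-q)$, $i<j$, are independent, centered and bounded,
with variance at most $\varepsilon_nq$. By \cite{BvH16}, the symmetric matrix they form
has norm $O(\sqrt{\varepsilon_nd}+\sqrt{\log n})=o(\sqrt d)$ w.h.p. The diagonal of $A$
is $O(q)$. Hence, by \eqref{eq:signal}, w.h.p.
\[
Y:=\frac{\Pi\hat A\Pi}{\sqrt d}=\bar X\Theta\bar X^T+W+o(1)\ \text{ in spectral norm},
\qquad W=\frac{\Pi(\hat A^0-\E\hat A^0)\Pi}{\sqrt d}.
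\]
As $\log n\ll d\ll n$, w.h.p.\ $\|W\|\le2+o(1)$ \cite{BBK20}, and the spectral
distribution of $W$ converges in probability to the semicircle law \cite{TVW13}. By
Weyl's inequality, all eigenvalues of $Y$ but the $K$ leading ones have modulus at most
$2+o(1)$.

\paragraph{Approximate eigenvectors}
Let $P_{-1}=0$, $P_0=1$ and $xP_j=P_{j+1}+P_{j-1}$. These Chebyshev polynomials are
orthogonal for the semicircle law, and $|P_j|\le j+1$ on $[-2,2]$. Condition on $W$ and
apply Lemma~\ref{lem:typical} to $H=\Pi P_j(W)\Pi/n$. For each fixed $j$ we get
\begin{equation}\label{eq:iso}
\big\|\bar X^TP_j(W)\bar X-\one_{\{j=0\}}I\big\|\to0\quad\text{in probability.}
\end{equation}
Since $\Xi_n\ge\delta$ and $\|\Theta\|\le C$, at least $\eta K$ eigenvalues of $\Theta$
satisfy $|\theta|\ge1+\eta$, for some constant $\eta>0$. Let $e$ be a unit eigenvector
for such a $\theta$. For a constant $J$, let
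\[
\zeta=\bar Xe,\qquad u=\sum_{j=0}^J\theta^{-j}P_j(W)\zeta .
\]
The following estimates are uniform in $e$. We have $|u|\le C+o(1)$ with $C$
independent of $J$. By \eqref{eq:iso}, $\bar X^Tu=e+o(1)$, so that
$\ip u\zeta=1+o(1)$ and $\bar X\Theta\bar X^Tu=\theta\zeta+o(1)$. The recursion gives
\[
Wu=(\theta+\theta^{-1})u-\theta\zeta
+\theta^{-J}P_{J+1}(W)\zeta-\theta^{-J-1}P_J(W)\zeta .
\]
Therefore $|Yu-(\theta+\theta^{-1})u|\le(2J+3)(1+\eta)^{-J}+o(1)$.

Now $|\theta+\theta^{-1}|\ge2+\eta^2/(1+\eta)$, whereas $Y$ has norm at most $2+o(1)$
on the orthogonal complement of the columns of $\hat U$. For $J$ large enough it
follows that $|u-\hat U\hat U^Tu|\le1/4$. Thus
$\ip{\hat U^Tu}{\hat U^T\zeta}\ge1/2$, and $|\hat U^T\bar Xe|\ge c$. Summing over
orthonormal eigenvectors $e$ gives $\|\hat U^T\bar X\Theta\|_F^2\ge c^2\eta K$. \qed

\section{Ingredients of the proof of Theorem~\ref{thm:algo}}\label{app:algo}

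We use the following fact several times. For matrices $M_1,\dots,M_j$ with $K$ columns,
the matrix with columns $M_1e_k\otimes\dots\otimes M_je_k$ is a submatrix of their
Kronecker product, so its norm is at most $\prod_a\|M_a\|$. In particular, under
\eqref{eq:frame},
\begin{equation}\label{eq:KR}
\text{the matrix with columns }a_k^{\otimes j}\text{ has norm at most }C_1^{j/2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:estimation}}

\paragraph{Mean}
Let $M_a=4n^{-1/2}\sum_{j\in V^a}U_jZ_j^TB\Lambda$. Since $U^T\one=0$, its mean over
the random classes is $M$, and
\[
\E\|M_a-M\|_F^2\le\frac Cn\sum_j|U_j|^2\,|\Lambda BZ_j|^2\le\frac{CK^2}n\to0 .
\]
We condition on classes for which $\|M_a-M\|_F=o(1)$ for all $a$. The $N$ groups are
then independent and identically distributed.

In one group, let $D=X_{i_1}-X_{i_2}$. Then $s^a=M_aD+w^a$, where $w^1,\dots,w^4$ are
centered and independent given the memberships of the group, because the classes are
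disjoint. The vector $D$ has independent, centered, bounded coordinates with fourth
cumulants $2\kappa_k$, and $\tilde s$ is an independent copy of $s$. The mean of
$\frac12\xi_1\xi_2^T-\xi_3\xi_4^T$ is $\E[s^1\otimes s^2\otimes s^3\otimes s^4]$ minus
the three products of covariances, that is, the joint cumulant of $s^1,\dots,s^4$. Each
term contains each index $a$ exactly once, so the $w^a$ do not contribute, and
\[
\E\hat T_0=\sum_k2\kappa_k\,M_1e_k\otimes M_2e_k\otimes M_3e_k\otimes M_4e_k .
\]
Replacing the $M_a$ by $M$ one at a time, the fact above gives
$\|\E\hat T_0-T\|_F\le C\max_a\|M_a-M\|_F=o(1)$.

\paragraph{Moments}
Given the memberships, $w^a$ is a sum of independent centered vectors. By \eqref{eq:U}
and $A_{ij}\le CK^2/n$, each has norm at most $C/\sqrt K$, and their total covariance
is $\preceq CI$. This has two consequences.

First, $\E|w^a|\le C\sqrt K$, and Bousquet's inequality \cite[Chapter~12]{BLM13} gives
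$|w^a|\le C\sqrt K$ with probability at least $1-e^{-K}$. Since $K\gg\log n$ and
$|M_aD|\le C\sqrt K$, w.h.p.\ the vector $\xi=(\xi_1,\dots,\xi_4)\in\R^{4K^2}$
satisfies $|\xi|^2\le CK^2$ in every group.

Second, Bernstein's inequality gives $\|\ip{w^a}v\|_{L^8}\le C|v|$ for fixed $v$,
conditionally on the memberships. The same bound holds unconditionally for $M_aD$ and
$s^a$. By Minkowski's inequality, each of these three vectors $y$ satisfies
$\big\||Fy|\big\|_{L^8}\le C\|F\|_F$ for any fixed matrix $F$. Write
\[
\ip{s^1}{Fs^2}=D^TM_1^TFM_2D+\ip{F^TM_1D}{w^2}+\ip{w^1}{Fs^2}.
\]
After centering, the first term has $L^8$ norm at most $C\|F\|_F$, by the
Hanson--Wright inequality. So do the other two, by conditioning on everything but $w^2$,
respectively $w^1$. The same conditioning applies to $\ip{s^1}{F\tilde s^2}$, and the
remaining products are of one of these two forms. Thus $\xi$ is centered and
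$\E\ip\xi v^8\le C$ for all unit vectors $v$.

\paragraph{Concentration}
We use Theorem~1 of \cite{Tik18} with exponent $8$. If $\xi\in\R^m$ is centered and
isotropic with $\sup_{|v|=1}\E\ip\xi v^8\le C$, then the sample covariance
$\hat\Sigma$ of $N\ge2m$ independent copies $\xi^{(i)}$ satisfies, with probability at
least $1-1/m$,
\[
\|\hat\Sigma-I\|\le C'\Big(\frac{\max_i|\xi^{(i)}|^2}N+\sqrt{\frac mN}\Big).
\]
To remove isotropy, rescale $\xi$ by a constant so that its covariance $\Sigma$ is
$\preceq I$, and let $g\sim\mathcal N(0,I-\Sigma)$ be independent of $\xi$. The theorem
applies to $\xi+g$ and to $\xi-g$. The sample covariance of $g$ also concentrates, and
\[
\xi\xi^T=\tfrac12(\xi+g)(\xi+g)^T+\tfrac12(\xi-g)(\xi-g)^T-gg^T .
\]
Here $m=4K^2=o(N)$, so the sample covariance of $\xi$ is w.h.p.\ within $o(1)$ of its
mean in spectral norm. The matrix $\hat T_0$ is a linear combination of two of its
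blocks. \qed

\subsection{Proof of Lemma~\ref{lem:extraction}}

\paragraph{Denoising}
As a $K^2\times K^2$ matrix, $T$ has rank at most $K$. The best rank-$K$ approximation
of $\hat T_0$ thus differs from $T$ by a matrix of rank at most $2K$ and norm $o(1)$.
By \eqref{eq:KR}, the $K\times K^3$ unfoldings of $T$ have norm at most $C_1^2$. Each
capping in step 4, and the symmetrization, is therefore a Euclidean projection onto a
convex set containing $T$. Hence
\begin{equation}\label{eq:frob}
\|\hat T-T\|_F^2=o(K).
\end{equation}
The second capping applies a contraction to the second index, so it preserves the bound
obtained by the first. After symmetrization, the unfolding along the first index still
has norm at most $C_1^2$. This means that $S(g)=\sum_\alpha g_\alpha S_\alpha$ with
$\sum_\alpha S_\alpha^2\preceq C_1^4I$. The bound for matrix Gaussian series
\cite[Chapter~4]{Tro15} gives
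\begin{equation}\label{eq:series}
\E\|S(g)\|\le\rho:=C_1^2\sqrt{2\log(2K)} .
\end{equation}

\paragraph{A good direction exists in every round}
Let $P$ be the projector onto the orthogonal complement of $v_1,\dots,v_{r-1}$. By
\eqref{eq:frame}, $\sum_k|Pa_k|^2\ge c_1K-C_1K'\ge c_1K/2$. Therefore
\[
\Big|\sum_kT(Pa_k,Pa_k,a_k,a_k)\Big|=\sum_{k,l}\ip{a_l}{Pa_k}^2\ip{a_l}{a_k}^2
\ge\sum_k|Pa_k|^8\ge(c_1/2)^4K .
\]
The tensor $\sum_k(Pa_k)^{\otimes2}\otimes a_k^{\otimes2}$ has Frobenius norm at most
$C\sqrt K$, by \eqref{eq:KR}. By \eqref{eq:frob}, replacing $T$ by $\hat T$ changes the
left-hand side by $o(K)$. Since $|a_k|^2\le C_1$, there are unit vectors
$u\in\mathrm{Im}(P)$ and $h\in\R^{K^2}$ with $u^TS(h)u\ge2c_2$, for a constant $c_2>0$.

\paragraph{Step 5 finds one}
Write $g=\tau h+g^\perp$, where $\tau$ is standard Gaussian and independent of
$g^\perp$. By Jensen's inequality and \eqref{eq:series}, $\E\|S(g^\perp)\|\le\rho$, so
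$\|S(g^\perp)\|\le2\rho$ with probability at least $1/2$. Independently,
$\tau\ge4\rho/c_2$ with probability at least $K^{-C}$. When both events occur, the
maximizer $v$ satisfies
\[
\tau\,v^TS(h)v\ge v^TS(g)v-2\rho\ge u^TS(g)u-2\rho\ge2c_2\tau-4\rho\ge c_2\tau ,
\]
and hence $|\hat T(v,v,\cdot)|\ge c_2$. With $C_2=C+1$, w.h.p.\ this happens for some
draw in every round. Then $|\hat T(v_r,v_r,\cdot)|\ge c_2$ for all $r\le K'$.

\paragraph{Most directions are genuine}
The vectors $v_r\otimes v_r$ are orthonormal, so
$\sum_r|(\hat T-T)(v_r,v_r,\cdot)|^2=o(K)$ by \eqref{eq:frob}. For all but $o(K)$
values of $r$, \eqref{eq:KR} and \eqref{eq:frame} then give
\[
\frac{c_2}2\le\Big|\sum_k\ip{a_k}{v_r}^2a_k^{\otimes2}\Big|
\le C_1\Big(\sum_k\ip{a_k}{v_r}^4\Big)^{1/2}\le C_1^{3/2}\max_k|\ip{a_k}{v_r}| .
\]
This proves the lemma. \qed

\section{Ingredients of the proof of Theorem~\ref{thm:converse}}\label{app:converse}

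\subsection{Proof of Lemma~\ref{lem:scalar}}

Let $\sigma^2=p(1-p)$ and $\psi=\psi_p$. As $x$ takes two values, $x^2=1+\varkappa x$
with $\varkappa^2=\sigma^{-2}-4$. Observe the process $sx+\mathsf B_s$, where
$\mathsf B$ is a Brownian motion, and let $m_s$ and $v_s$ be the posterior mean and
variance of $x$ at time $s$. Then $\psi(s)=\E m_s^2=1-\E v_s$ and
$v=1+\varkappa m-m^2$. The filtering equation reads $dm=v\,d\tilde{\mathsf B}$ for a
Brownian motion $\tilde{\mathsf B}$. As a function of $m$,
\[
\tfrac12(v^2)''=(\varkappa-2m)^2-2v=\sigma^{-2}-6v .
\]
By It\^o's formula (see also \cite{GWSV11}),
\[
\psi'=\varphi:=\E v_s^2,\qquad\varphi'=\sigma^{-2}\varphi-6\,\E v_s^3,\qquad
\varphi(0)=1 .
\]
In particular $\psi''(0)=\sigma^{-2}-6$, which proves the second statement.

Suppose that $\sigma^{-2}\le6$. By the Cauchy--Schwarz inequality,
$\E v_s^3\ge\varphi^2/(1-\psi)$, so that $(1/\varphi)'\ge-6/\varphi+6/(1-\psi)$.
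Equivalently,
\[
\big(e^{6s}(1/\varphi-1)\big)'\ge6e^{6s}\frac{\psi}{1-\psi}>0\qquad(s>0).
\]
Thus $\varphi(s)<1$, and hence $\psi(s)<s$, for all $s>0$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

\paragraph{Reduction to Gaussian noise}
Let $\Gamma$ be the $n'\times\ell$ matrix with rows $\Gamma_j=(\beta+\mu_j)/\sqrt n$,
and let $Y=\Gamma x+W$ with $W$ standard Gaussian. We claim that replacing $E$ by $Y$
changes the left-hand side by $o(1)$, uniformly. By compactness, it suffices to check
this along sequences of parameters for which the $p_k$ converge and
$\Gamma^T\Gamma\to G$.

Take as reference law that of independent Bernoulli$(\pi_j^0)$ variables. The relative
change of each mean is $O(d^{-1/2})$, and $q\to0$. Under the reference law, a
second-order expansion gives the likelihood ratio $L_x$ of each of the $2^\ell$ values
of $x$ as
\[
\log L_x=\ip x\Delta-\tfrac12x^TGx+o_{\bP}(1),\qquad
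\Delta=\sum_j\frac{\sqrt q\,(E_j-\pi_j^0)}{\pi_j^0(1-\pi_j^0)}\,\Gamma_j .
\]
The summands of $\Delta$ are $O(d^{-1/2})$, so $\Delta\to\mathcal N(0,G)$ in law. Thus
$(L_x)_x$ has the same limit law as the vector of likelihood ratios of $Y$. These limits
have mean $1$, so the ratios are uniformly integrable. Finally,
\[
\E\big(\E[x_k\mid E]\big)^2=\E_{\mathrm{ref}}
\frac{\big(\sum_x\bP(x)x_kL_x\big)^2}{\sum_x\bP(x)L_x},
\]
and the integrand is continuous and at most $C\sum_x\bP(x)L_x$. The claim follows.

\paragraph{Removing the degree}
Split $Y$ into $Y'=\ip Y\one/\sqrt{n'}$ and $Y''=\Pi Y$, which are independent given
$x$. The variable $Y'$ is a linear form in $x$ of variance at most $C\ell$, plus
standard Gaussian noise. By the chain rule for mutual information,
\[
\sum_kI(x_k;Y'\mid Y'',x_{<k})=I(x;Y'\mid Y'')\le I(x;Y')\le\tfrac12\log(1+C\ell).
\]
Orthogonality of martingale increments and Pinsker's inequality give
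\[
\E\big(\E[x_k\mid Y]\big)^2\le\E\big(\E[x_k\mid Y,x_{<k}]\big)^2
\le\E\big(\E[x_k\mid Y'',x_{<k}]\big)^2+C\,I(x_k;Y'\mid Y'',x_{<k}).
\]
In the first term on the right, reveal all the coordinates other than $x_k$. Then $Y''$
becomes a scalar Gaussian observation of $x_k$, with signal-to-noise ratio
$|\Pi\Gamma e_k|^2$. This is at most $\frac1n\sum_j\mu_{jk}^2$, because $\Pi$ removes
$\beta$. Averaging over $k$ concludes the proof. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Let $B=bI$ and $\lambda=(1-p)^2b$, so that $\Theta=\sqrt\lambda\,I$. We work on the set
$V_1$ of the algorithm, and show that a sample from the posterior provides an
informative embedding.

\paragraph{The rank-one formula}
Let $x\in\R^n$ have independent standardized Bernoulli$(p)$ entries, and observe
$\sqrt{\lambda/n}\,x_ix_j+W_{ij}$ for $i<j$, with standard Gaussian noise. By
\cite{LM19}, the mutual information is $n(\lambda/4-\Delta(\lambda)+o(1))$, where
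\[
\Delta(\lambda)=\sup_{m\ge0}\Big\{\frac12\int_0^{\lambda m}\psi_p(s)\,ds
-\frac{\lambda m^2}4\Big\}.
\]
Lemma~\ref{lem:scalar} gives $\Delta(1)>0$. By continuity at a fixed $m$, we can choose
$b$ such that $\lambda<1$ and $\Delta=\Delta(\lambda)>0$.

\paragraph{Information carried by one edge}
Conditioning the prior on the event of Lemma~\ref{lem:typical}.1 changes every mutual
information and expectation used below by $o(1)$. Indeed, the complement has
probability at most $n^{-10}$ and $Z$ has entropy at most $nK$. We pass freely between
the two priors, and use the conditioned one in this paragraph.

For a pair $e=\{i,j\}$, let $Y_e=A_e/\sqrt q+W_e$ with independent standard Gaussian
noise. Let $\mathcal S$ be any collection of observations $\hat A_{e'}$ or $Y_{e'}$
with $e'\ne e$. Uniformly in $e$ and $\mathcal S$,
\begin{equation}\label{eq:edge}
I(Z;\hat A_e\mid\mathcal S)\ \text{ and }\ I(Z;Y_e\mid\mathcal S)\ \text{ both equal }\
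(1+o(1))\frac{\E\Var(A_e\mid\mathcal S)}{2q}.
\end{equation}
For the first, the relative entropy between Bernoulli laws with means
$a,a'\in(1\pm\varepsilon_n)q$ is $(1+o(1))(a-a')^2/(2q)$. The second equals
$\frac12\int_0^1\E v_s\,ds$, where $v_s$ is the posterior variance of $A_e/\sqrt q$
given $\mathcal S$ and a Gaussian observation with signal-to-noise ratio $s$. Here
$(\E v_s)'=-\E v_s^2$ \cite{GWSV11} and $v_s\le\varepsilon_n^2q\to0$, so
$\E v_s=(1+o(1))\E v_0$.

\paragraph{Upper bound on the mutual information}
We have $\sum_e\Var(A_e)/q=O(nK)$. Replacing the $\hat A_e$ by the $Y_e$ one at a time,
\eqref{eq:edge} gives $I(Z;\hat A)=I(Z;Y)+o(nK)$. Next,
\[
Y_{ij}=\sqrt q+h_i+h_j+Y^0_{ij},\qquad
Y^0_{ij}=\sqrt{\lambda/n}\,\ip{X_i}{X_j}+W_{ij},
\]
where $h_i$ is a function of $\sum_kZ_{ik}$. So $I(Z;Y)\le I(Z;Y^0)+n\log(K+1)$. Under
the product prior the columns of $X$ are independent, hence
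$I(Z;Y^0)\le\sum_kI(x_k;Y^0\mid(x_l)_{l\ne k})$. Each term is the mutual information of
the rank-one problem restricted to $n_1\le n$ nodes. Thus
\begin{equation}\label{eq:upper}
I(Z;\hat A)\le nK\big(\lambda/4-\Delta+o(1)\big).
\end{equation}

\paragraph{Lower bound on the mutual information}
By the chain rule and \eqref{eq:edge},
\[
I(Z;\hat A)\ge(1-o(1))\sum_{i<j}\frac{\E\Var(A_{ij}\mid\hat A)}{2q}
\ge\frac{\E\|A-\E[A\mid\hat A]\|_F^2}{4q}-o(nK),
\]
the diagonal contributing only $O(nq)$. Let $H=\bar X\bar X^T$. Then
$\Pi A\Pi=\sqrt{\lambda d}\,H$ and $\E\|H\|_F^2=(1+o(1))K$. Projecting by $\Pi$ on both
sides can only decrease the Frobenius norm, so
\[
I(Z;\hat A)\ge\frac{\lambda n}4\Big(K-\E\big\|\E[H\mid\hat A]\big\|_F^2\Big)-o(nK).
\]
Comparison with \eqref{eq:upper} gives
$\E\|\E[H\mid\hat A]\|_F^2\ge(4\Delta/\lambda-o(1))K$.

\paragraph{The estimator}
Draw $X'$ from the posterior given the graph on $V_1$, and let
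$\bar X'=\Pi X'/\sqrt n$. Given the graph, $X$ and $X'$ are independent with the same
law, so
\[
\E\|\bar X'^T\bar X\|_F^2=\E\big\|\E[H\mid\hat A]\big\|_F^2\ge cK .
\]
On the other hand, $\|\bar X'^T\bar X\|_F^2\le K\|\bar X'\|^2\|\bar X\|^2$, and
$\|\bar X'\|^2\|\bar X\|^2\to1$ in $L^1$ by Lemma~\ref{lem:typical}. Hence, for some
$\gamma>0$, the matrix $\hat U=\bar X'/2$ is $\gamma$-informative with probability
bounded away from $0$. Condition \eqref{eq:sign} holds, so
Proposition~\ref{prop:clustering} turns $\hat U$ into an estimate with
$\liminf_n\E\,\Corr(\hat Z,Z)>0$. \qed

\end{document}
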